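# Convergence and divergence of the iterates of trust-region algorithms for convex constrained minimization without derivatives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Derivative-free optimization; Convex constrained optimization; Trust region; Cauchy decrease; Lower bounds

**Abstract.** The trust-region algorithm of Conejo, Karas, Pedroso, Ribeiro and Sachine admits any trial step that satisfies a standard Cauchy-type condition. We study it on solvable convex problems with globally Lipschitz gradient, assuming bounded model Hessians and gradient errors of the order of the radius. Even on a linear program with exact models, admissible steps can make the iterates accumulate on a whole segment. The optimality gap is $o(\log^2k/k)$, and no faster rate can be guaranteed. For a family of stronger Cauchy-type conditions, a single integral test is necessary and sufficient to guarantee convergence of the iterates, finite length, or the rate $O(1/k)$ on all feasible sets. When the test fails, we determine the feasible sets of dimension at least two on which convergence and finite length are still guaranteed.

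## 1. Introduction

We are concerned with the sequence of iterates produced by a derivative-free trust-region algorithm for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is differentiable.

Conejo et al. [9] proved that their algorithm drives the projected gradient to zero if the acceptance threshold is positive, and does so along a subsequence otherwise. Their only requirement on the subproblem solver is a lower bound on the model decrease, called the efficiency condition. Similar conditions appear in [10, Chapter 12] and in the complexity analysis of Hough and Roberts [16]. These results do not say whether the iterates converge, even if $f$ is convex.

Convergence of the iterates has been proved under Łojasiewicz-type inequalities for unconstrained trust-region methods [1,19] and for projected gradient methods [2]. Convex functions need not satisfy such inequalities [4], and Bolte and Pauwels [5] constructed smooth convex functions on which several classical methods fail to converge. For unconstrained algorithms that tie the radius to the model gradient, the radii are square summable [15,20]. Rieussec and Bastin [20] show that they need not be summable, using a function without a minimizer.

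As for function values, the rate $O(1/k)$ is known for unconstrained trust-region methods on convex functions with bounded level sets [14]. The projected gradient method attains this rate whenever a solution exists [3].

We show that the algorithm of [9] guarantees neither convergence of the iterates nor this rate, and we determine how much must be added to its efficiency condition. We multiply the required decrease by a weight $w$, where $w(1)=1$, $w$ is nondecreasing and $w(t)/t$ is nonincreasing. The choice $w\equiv1$ is the condition of [9], while a projected gradient step achieves $w(t)=t$. For $\Omega=\mathbb R^n$ all these conditions coincide, so the distinction is caused by the constraints. Let

$$W(T)=\int_1^T\frac{dt}{t\,w(t)}.$$

Suppose that $f$ is convex with Lipschitz gradient on $\mathbb R^n$, that (1) has a solution, and that the models satisfy the hypotheses of [9]. We prove the following worst-case statements, the first two for any given $\Omega$ of dimension at least two.

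- Convergence of the iterates is guaranteed if and only if $W(\infty)<\infty$ or the relative boundary of $\Omega$ contains no nondegenerate segment.
- Finite length is guaranteed if and only if $W(\infty)<\infty$ or $\Omega$ is affine. Otherwise, the worst-case length of the first $k$ steps has order $W(k)$.
- If $W(\infty)<\infty$, the optimality gap is $O(1/k)$. Otherwise it is $o(W(k)^2/k)$, and this is best possible on a half-space of $\mathbb R^3$.

For the condition of [9] we have $W(k)=\log k$. We also prove that $W(\infty)<\infty$ gives finite length without convexity of $f$, provided that the iterates are bounded and the problem has the Kurdyka–Łojasiewicz property.

Section 2 describes the algorithm and gives a first example. Section 3 contains the upper bounds and Section 4 the matching examples. We conclude in Section 5. All norms are Euclidean.

## 2. The algorithm

Given $x^k\in\Omega$ and a radius $\Delta_k>0$, the algorithm uses a model

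$$Q_k(d)=f(x^k)+(g^k)^Td+\tfrac12d^TG_kd,$$

with $G_k$ symmetric. Denoting the orthogonal projection onto $\Omega$ by $P_\Omega$, we put

$$s^k=P_\Omega(x^k-g^k)-x^k,\qquad \pi_k=\|s^k\|,\qquad \psi_k=-(g^k)^Ts^k.$$

The projection satisfies $(-g^k-s^k)^T(d-s^k)\le0$ whenever $x^k+d\in\Omega$. Hence

$$\psi_k\ge\pi_k^2\qquad\text{and}\qquad -(g^k)^Td\le\psi_k+\pi_k\|d\|\quad\text{if }x^k+d\in\Omega. \tag{2}$$

A trial step $d^k$ must satisfy $x^k+d^k\in\Omega$ and $\|d^k\|\le\Delta_k$. The efficiency condition of [9] is

$$Q_k(0)-Q_k(d^k)\ge c_1\pi_k\min\Big\{\frac{\pi_k}{1+\|G_k\|},\Delta_k,1\Big\}, \tag{3}$$

for a fixed $c_1>0$.

We call $w:[1,\infty)\to[1,\infty)$ a *weight* if $w(1)=1$, $w$ is nondecreasing and $w(t)/t$ is nonincreasing. In particular, $w(t)\le t$ and $w(Bt)\le Bw(t)$ for $B\ge1$. Given a weight, we replace (3) by the condition

$$Q_k(0)-Q_k(d^k)\ge c_1\pi_k\,w\Big(\frac{\psi_k}{\pi_k^2}\Big)\min\Big\{\frac{\pi_k}{1+\|G_k\|},\Delta_k,1\Big\}, \tag{4}$$

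which implies (3).

Condition (4) can always be met with $c_1=1/2$. Indeed, for $t=\min\{1/(1+\|G_k\|),\Delta_k/\pi_k\}$, the step $ts^k$ is feasible and decreases the model by at least $t\psi_k-t\pi_k^2/2\ge t\psi_k/2$. Any step that does as well, such as an exact solution of the subproblem, also satisfies (4). Comparison with a projected gradient step is a classical requirement [7].

**Algorithm 1** (from [9], with condition (4)).

*Data:* $x^0\in\Omega$, $\alpha>0$, $\Delta_0>0$, $0<\tau_1<1\le\tau_2$, $\eta_1\in(0,1)$, $0\le\eta<\eta_1\le\eta_2$.

For $k=0,1,\dots$, build $Q_k$ and proceed as follows.

1. If $\Delta_k>\alpha\pi_k$, set $x^{k+1}=x^k$ and $\Delta_{k+1}=\tau_1\Delta_k$, and end the iteration.
2. Choose a trial step satisfying (4) and compute
$$\gamma_k=\frac{f(x^k)-f(x^k+d^k)}{Q_k(0)-Q_k(d^k)}.$$
3. Set $x^{k+1}=x^k+d^k$ if $\gamma_k>\eta$, and $x^{k+1}=x^k$ otherwise.
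4. Set $\Delta_{k+1}=\tau_1\Delta_k$ if $\gamma_k<\eta_1$. Set $\Delta_{k+1}=\tau_2\Delta_k$ if $\gamma_k>\eta_2$ and $\|d^k\|=\Delta_k$. In the remaining cases set $\Delta_{k+1}=\Delta_k$.

A *run* is an infinite sequence generated by these rules. The next example shows that (3) permits divergence with familiar models and steps.

**Example 2.1.** Minimize $f(x)=\frac12(x_1-x_2)^2+x_3$ subject to $x_3\ge0$. Take $\alpha=1$, $\tau_1=\eta_1=1/2$, $x^0=(0,0,1/4)$ and $\Delta_0=1/4$. Let $G_k=0$, compute $g^k$ by forward differences with increment $\Delta_k$, and use the affine-scaling direction [13]

$$d^k=-\operatorname{diag}(1,1,h_k^2)\,g^k,\qquad h_k=x^k_3.$$

We check inductively that $x_1^k=x_2^k$, $0<h_k\le1/4$ and $\Delta_k\ge h_k/2$. At such a point,

$$g^k=(\Delta_k/2,\Delta_k/2,1),\qquad \pi_k^2=\Delta_k^2/2+h_k^2.$$

Thus Step 1 halves the radius only if $\Delta_k>h_k$. When Step 2 is reached, $\pi_k^2\le2h_k^2$ and $\|d^k\|<\Delta_k$. The predicted decrease is $\pi_k^2$, so (3) holds with $c_1=1$. The actual decrease is $h_k^2$, so $\gamma_k\ge1/2$, the step is accepted and the radius is kept.

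Each of the infinitely many accepted steps replaces $h$ by $h(1-h)$ and reduces $x_1$ by at least $h/4$. These values of $h$ tend to zero, so $\prod(1-h)=0$ and their sum diverges. Hence $x_1^k\to-\infty$, although this convex quadratic program has solutions.

## 3. Convergence

We use the following hypotheses. The first four are those of [9].

**H1.** The gradient $\nabla f$ is $L$-Lipschitz on $\Omega$.

**H2.** We have $\inf_\Omega f>-\infty$.

**H3.** For some $\beta\ge1$ and all $k$, $1+\|G_k\|\le\beta$.

**H4.** For some $c_2>0$ and all $k$, $\|g^k-\nabla f(x^k)\|\le c_2\Delta_k$.

**H5.** The function $f$ is convex with $L$-Lipschitz gradient on $\mathbb R^n$, and the solution set $X^*$ of (1) is nonempty.

Note that H5 implies H1 and H2. Fix a run and define

$$\overline{\mathcal S}=\{k\mid\Delta_k\le\alpha\pi_k,\ \gamma_k\ge\eta_1\},\qquad \Lambda_k=\sum_{j=0}^k\Delta_j.$$

The values $f(x^k)$ are nonincreasing. We denote their limit by $f_\infty$ and put $\varphi_k=f(x^k)-f_\infty$. The subspace parallel to the affine hull of $\Omega$ is denoted by $V$. The letters $c$ and $C$ stand for positive constants that may depend on the run, but not on the iteration.

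Under H1–H4, Lemmas 3.1 and 3.2 of [9] show that $\Delta_k\to0$ and that, for some $\kappa>0$,

$$\Delta_k\le\min\{\kappa\pi_k,1\}\quad\Longrightarrow\quad k\in\overline{\mathcal S}. \tag{5}$$

We begin with three routine estimates. The potential in the second one is familiar from [8].

**Lemma 3.1.** *Suppose that H1–H4 hold. There are $c_3,\nu>0$ such that, with $\Phi_k=\varphi_k+\nu\Delta_k^2$,*

$$\varphi_k-\varphi_{k+1}\ge c_3\pi_kw(\psi_k/\pi_k^2)\Delta_k\ge c_3\pi_k\Delta_k\ge\frac{c_3}{\alpha}\Delta_k^2\qquad(k\in\overline{\mathcal S}), \tag{6}$$

$$\Phi_k-\Phi_{k+1}\ge\nu(1-\tau_1^2)\Delta_k^2\qquad(k\ge0), \tag{7}$$

$$(1-\tau_1)\Lambda_k\le\Delta_0+\tau_2\sum_{j\in\overline{\mathcal S},\,j\le k}\Delta_j\qquad(k\ge0). \tag{8}$$

**Proof.** For $k\in\overline{\mathcal S}$, the minimum in (4) is at least $\Delta_k\min\{1/(\alpha\beta),1,1/\sup_j\Delta_j\}$. Since $\gamma_k\ge\eta_1$, this gives (6).

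We have $\Delta_{k+1}\le\tau_2\Delta_k$ on $\overline{\mathcal S}$ and $\Delta_{k+1}=\tau_1\Delta_k$ elsewhere. Thus (7) holds with $\nu=c_3/(\alpha\tau_2^2)$, and summing the same relations gives (8). □

Under H5, let $f^*$ be the optimal value and take $x^*\in X^*$. By [18, Theorem 2.1.5] and the optimality of $x^*$, every $x\in\Omega$ satisfies

$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2L\big(f(x)-f^*-\nabla f(x^*)^T(x-x^*)\big)\le2L\big(f(x)-f^*\big). \tag{9}$$

In particular, $\mu^*=\|P_V\nabla f(x^*)\|$ does not depend on the choice of $x^*$. Convexity, H4 and (2) also give

$$f(x^k)-f(z)\le\psi_k+(\pi_k+c_2\Delta_k)\|z-x^k\|\qquad(z\in\Omega). \tag{10}$$

The next lemma relates the rate of convergence to $D_k=\max_{j\le k}\operatorname{dist}(x^j,X^*)$.

**Lemma 3.2.** *Suppose that H3–H5 hold. Then $f_\infty=f^*$ and*

$$\varphi_k\le C(1+D_k)^2/k\qquad(k\ge1). \tag{11}$$

*Moreover, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $D_k\le\varepsilon\Lambda_k+C_\varepsilon$ for all $k$.*

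**Proof.** By (9) and H4, the vectors $g^k$ are bounded, so $\psi_k\le C\pi_k$. It follows from (10) that the nonincreasing sequence

$$r_k=\frac{f(x^k)-f^*}{1+D_k}$$

satisfies $r_k\le C(\pi_k+\Delta_k)$. If the radius is reduced at iteration $k$, then (5) gives $\Delta_k>\kappa\pi_k$ or $\Delta_k>1$. In both cases $\Delta_{k+1}\ge cr_k\ge cr_{k+1}$. By induction, after decreasing $c$ if necessary,

$$\Delta_k\ge cr_k\qquad(k\ge0). \tag{12}$$

By (7), $\sum\Delta_k^2<\infty$, and hence $D_k\le D_0+\Lambda_k\le C\sqrt k$ for $k\ge1$. If $f_\infty>f^*$, then (12) gives $\Delta_k^2\ge c/k$, a contradiction. So $f_\infty=f^*$, and (12) yields $\Phi_k\le C(1+D_k)\Delta_k$. Using (7),

$$\frac1{\Phi_{j+1}}-\frac1{\Phi_j}\ge\frac{\Phi_j-\Phi_{j+1}}{\Phi_j^2}\ge\frac c{(1+D_j)^2}.$$

Summation over $j<k$ proves (11).

For the last assertion it suffices to show that $\operatorname{dist}(x^k,X^*)\le\varepsilon\|x^k-x^*\|+C_\varepsilon$. If this fails, there is a subsequence $x^k=x^*+t_ku^k$ with $\|u^k\|=1$, $t_k\to\infty$, $u^k\to u$ and $\operatorname{dist}(x^k,X^*)>\varepsilon t_k$. For fixed $t\ge0$ and large $k$, the point $x^*+tu^k$ is feasible and has value at most $f^*+t\varphi_0/t_k$. Thus $x^*+tu\in X^*$ for all $t\ge0$. Consequently $\operatorname{dist}(x^k,X^*)\le t_k\|u^k-u\|$, a contradiction. □

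To estimate $\Lambda_k$, we split $\overline{\mathcal S}$ according to the size of $\psi_k/\varphi_k$. The weight matters only where this ratio is large.

**Lemma 3.3.** *Suppose that H1–H4 hold and that $\|P_V\nabla f(x^j)\|\le\mu+M\sqrt{\varphi_j}$ for all $j$, where $\mu,M\ge0$. Given $\theta\in(0,1)$, let $\mathcal N=\{j\in\overline{\mathcal S}\mid\psi_j>\theta\varphi_j\}$. Then*

$$\sum_{j\in\mathcal N,\,j\le k}\Delta_j\le C\big(1+\mu W(k)\big)\qquad(k\ge1).$$

**Proof.** Only finitely many indices have $\varphi_j>1$. By (6), the squared radii of those $j\in\overline{\mathcal S}$ with $\varphi_j<1/k$ add up to at most $\alpha/(c_3k)$. By the Cauchy–Schwarz inequality, these indices contribute at most a constant to the sum.

It remains to treat $j\in\mathcal N$ with $1/k\le\varphi_j\le1$. Define

$$b(t)=t^{-3/4}+\frac{\mu}{t\,w(t^{-1/2})}\qquad(0<t\le1).$$

This function is nonincreasing, because $w(s)/s$ is. We claim that

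$$\frac1{\pi_jw(\psi_j/\pi_j^2)}\le Cb(\varphi_j). \tag{13}$$

This is clear if $\pi_j\ge\varphi_j^{3/4}$. Otherwise, since $s^j\in V$ and $\Delta_j\le\alpha\pi_j$,

$$\theta\varphi_j<\psi_j\le\big(\mu+(M+\alpha c_2)\sqrt{\varphi_j}\big)\pi_j.$$

In this case we also have $\psi_j/\pi_j^2\ge\theta\varphi_j^{-1/2}$, so that $w(\psi_j/\pi_j^2)\ge\theta w(\varphi_j^{-1/2})$. The two estimates give (13).

By (6) and (13), $\Delta_j\le Cb(\varphi_j)(\varphi_j-\varphi_{j+1})$. The remaining radii therefore add up to at most

$$C\int_0^1b(\max\{t,1/k\})\,dt\le C\big(5+\mu+2\mu W(\sqrt k)\big).\qquad\square$$

The other iterations are handled by a geometric lemma. Measuring a descent path through the growth of convex hulls goes back to Manselli and Pucci [17]; see also [11,12]. Those works impose a condition at every point of the path. Here the steps in $\mathcal N$ may move almost along a level set, so we need an estimate for arbitrary sequences.

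**Lemma 3.4.** *For each $n$ and $\varepsilon>0$ there is $C(n,\varepsilon)$ with the following property. Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $z_1,\dots,z_N$ lie within distance $D$ of $K$. Put*

$$K_i=\operatorname{conv}(K\cup\{z_1,\dots,z_i\}),\qquad\delta_i=\operatorname{dist}(z_i,K_{i-1}),\qquad\ell=\sum_{i=2}^N\|z_i-z_{i-1}\|.$$

*Then $\sum_i\delta_i\le\varepsilon\ell+C(n,\varepsilon)D$.*

**Proof.** Replacing $K$ by the convex hull of the points $P_K(z_i)$ does not decrease any $\delta_i$. So we may assume that $K$ is compact, and also that $\varepsilon\le1$. We use induction on $n$. For $n=1$, the sum is the difference between the lengths of $K_N$ and $K$, which is at most $2D$.

Let $n\ge2$, and let $\sigma_i(v)=\max_{z\in K_i}v^Tz$. If $\delta_i>0$, there is a unit vector $u_i$ with

$$u_i^Tz_i-\sigma_{i-1}(u_i)=\delta_i.$$

Let $H$ be a uniformly distributed hyperplane through the origin, and put $\delta_i^H=\operatorname{dist}(P_Hz_i,P_HK_{i-1})$. Then

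$$\sigma_i(v)-\sigma_{i-1}(v)\le\delta_i^H\qquad(v\in H,\ \|v\|\le1). \tag{14}$$

Put $\theta=2^{-n-2}\varepsilon$. Divide the indices with $\delta_i>0$ into at most $2^n$ classes, so that the vectors $u_i$ of each class lie in one closed orthant. Divide each class into consecutive groups as follows. A group beginning at $p$ continues as long as $\|u_i-u_p\|\le\theta$, and the first member of the class that violates this inequality begins the next group.

Consider a group $I$ with first index $p$ and last index $r$. Write $\ell_{pr}$ for the length of the polygon from $z_p$ to $z_r$, and put $b=u_p^Tz_r-\sigma_{p-1}(u_p)$. Consecutive members $i'<i$ of $I$ satisfy $u_p^T(z_i-z_{i'})\ge\delta_i-\theta\|z_i-z_{i'}\|$. Hence

$$\sum_{i\in I}\delta_i\le b+\theta\ell_{pr}. \tag{15}$$

For the last group of a class we use $b\le D$.

For any other group, let $q$ be the first index of the next group of its class. Put $e=u_q-u_p$ and consider the segment

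$$v=u_p+\lambda e,\qquad 0\le\lambda\le\frac{\theta}{2\|e\|}<\frac12.$$

On this segment $\|v\|\le1$, and

$$\begin{aligned}
\sigma_q(v)&\ge(1-\lambda)v^Tz_r+\lambda v^Tz_q\\
&=(1-\lambda)u_p^Tz_r+\lambda u_q^Tz_q+\lambda(1-\lambda)e^T(z_r-z_q),\\
\sigma_{p-1}(v)&\le(1-\lambda)\sigma_{p-1}(u_p)+\lambda u_q^Tz_q.
\end{aligned}$$

Subtraction gives $\sigma_q(v)-\sigma_{p-1}(v)\ge(1-\lambda)(b-\theta\ell_{pq}/2)$. If $H$ meets the segment, (14) therefore implies

$$b-\frac\theta2\ell_{pq}\le2\sum_{i=p}^q\delta_i^H.$$

Since $u_p^Tu_q\ge0$, the component of $e$ orthogonal to $u_p$ has norm at least $\|e\|/\sqrt2$. The segment thus subtends an angle $a\ge\theta/(2\sqrt2)$ at the origin, and $H$ meets it with probability $a/\pi\ge\theta/9$. It follows that

$$b\le\frac\theta2\ell_{pq}+\frac{18}\theta\,\mathbb E\sum_{i=p}^q\delta_i^H.$$

Within a class, the intervals $[p,q]$ overlap only at their endpoints. Summing (15), we obtain

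$$\sum_i\delta_i\le2^n\Big(2\theta\ell+D+\frac{36}\theta\,\mathbb E\sum_i\delta_i^H\Big).$$

Projection onto $H$ increases neither $\ell$ nor the distances to $K$. The induction hypothesis in $H$, with $\varepsilon\theta/(72\cdot2^n)$ in place of $\varepsilon$, completes the proof. □

We can now state the upper bounds for convex problems.

**Theorem 3.5.** *Suppose that H3–H5 hold. Then*

$$\sum_{j=0}^k\Delta_j\le C\big(1+\mu^*W(k)\big)\qquad(k\ge1). \tag{16}$$

*Furthermore:*

(i) *If $W(\infty)<\infty$ or $\mu^*=0$, then $(x^k)$ has finite length and converges to a solution, and $f(x^k)-f^*=O(1/k)$.*

(ii) *If $W(\infty)=\infty$, then $f(x^k)-f^*=o(W(k)^2/k)$.*

(iii) *If the relative boundary of $\Omega$ contains no nondegenerate segment, then $(x^k)$ converges to a solution.*

**Proof.** By (9) and Lemma 3.2, we can apply Lemma 3.3 with $\mu=\mu^*$ and $\theta=1/4$. Fix $k$, and distribute the other indices of $\overline{\mathcal S}$ up to $k$ among the sets

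$$\mathcal T_m=\{j\in\overline{\mathcal S}\mid j\le k,\ \psi_j\le\varphi_j/4,\ 2^{-m-1}<\varphi_j\le2^{-m}\},\qquad m\in\mathbb Z.$$

For each nonempty $\mathcal T_m$, let $j_m$ minimize $\pi_j$ over it. By (6),

$$\sum_{j\in\mathcal T_m}\Delta_j\le\frac{2^{-m}}{c_3\pi_{j_m}}.$$

Let $X_m=\{z\in\Omega\mid f(z)-f^*\le2^{-m}\}$. For $z\in X_{m+2}$ we have $f(x^{j_m})-f(z)\ge\varphi_{j_m}/2$. So (10) gives

$$2^{-m-3}\le\varphi_{j_m}/4\le(1+\alpha c_2)\pi_{j_m}\|z-x^{j_m}\|.$$

Consequently

$$\sum_{j\in\mathcal T_m}\Delta_j\le\frac{8(1+\alpha c_2)}{c_3}\operatorname{dist}(x^{j_m},X_{m+2}).$$

The convex set $X_{m+2}$ contains $X^*$ and every $x^{j_{m'}}$ with $m'\ge m+2$. Apply Lemma 3.4 with $K=X^*$ to the points $x^{j_m}$ in order of decreasing $m$, once for even and once for odd $m$. Since $j_m$ increases with $m$, both polygons have length at most $\Lambda_k$. Together with (8) and Lemma 3.3, this yields

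$$\Lambda_k\le C\big(1+\mu^*W(k)+\varepsilon\Lambda_k+C(n,\varepsilon)D_k\big),$$

where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le1/4$. By the last assertion of Lemma 3.2, the term containing $D_k$ is at most $\Lambda_k/4$ plus a constant. This proves (16).

In case (i), $\Lambda_k$ and $D_k$ are bounded, and the conclusions follow from Lemma 3.2. In case (ii), (16) and Lemma 3.2 give $1+D_k=o(W(k))$, and we apply (11).

For (iii), we may assume $\mu^*>0$. The linear function $\nabla f(x^*)^Tx$ is then nonconstant on $\Omega$ and is minimized over $\Omega$ at every point of $X^*$. So the convex set $X^*$ lies in the relative boundary and must be a single point. The level sets of $f$ in $\Omega$ are therefore bounded, and $f(x^k)\to f^*$ gives convergence. □

Lemma 3.3 does not use convexity, and it has a second application. Let $F$ equal $f$ on $\Omega$ and $+\infty$ elsewhere, so that $\partial F=\nabla f+N_\Omega$, where $N_\Omega$ is the normal cone.

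We use the following form of the Kurdyka–Łojasiewicz (KL) property [6, Lemma 6]. Suppose that $F$ equals a constant $\bar f$ on a compact set $\Gamma$ and has the KL property at each point of $\Gamma$. Then there are $\epsilon>0$ and a continuous concave function $\vartheta$ on $[0,\epsilon)$, with $\vartheta(0)=0$ and $\vartheta'>0$ on $(0,\epsilon)$, such that

$$\vartheta'(F(z)-\bar f)\operatorname{dist}(0,\partial F(z))\ge1 \tag{17}$$

whenever $\operatorname{dist}(z,\Gamma)<\epsilon$ and $0<F(z)-\bar f<\epsilon$. The KL property holds throughout $\Omega$ if $f$ and $\Omega$ are semialgebraic [6].

**Theorem 3.6.** *Suppose that H1–H4 hold, that $W(\infty)<\infty$, that $(x^k)$ is bounded, and that $F$ has the KL property at its accumulation points. Then $\sum\Delta_k<\infty$ and $(x^k)$ converges to a stationary point.*

**Proof.** Put $B=1+L+\alpha c_2$ and $\theta=1/(2B)$. The gradients at the iterates are bounded, so Lemma 3.3 gives $\sum_{k\in\mathcal N}\Delta_k<\infty$.

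For $k\in\overline{\mathcal S}\setminus\mathcal N$, let $p^k=x^k+s^k$. Since $-g^k-s^k\in N_\Omega(p^k)$, Hypotheses H1 and H4 and inequality (2) give

$$\operatorname{dist}(0,\partial F(p^k))\le B\pi_k,\qquad|f(p^k)-f(x^k)|\le B\psi_k\le\varphi_k/2.$$

Also $\pi_k^2\le\theta\varphi_k\to0$. So, for large such $k$, (17) applies at $p^k$, with $\Gamma$ the set of accumulation points and $\bar f=f_\infty$. It gives $B\pi_k\vartheta'(\varphi_k/2)\ge1$. By (6) and concavity,

$$\Delta_k\le\frac{2B}{c_3}\big(\vartheta(\varphi_k/2)-\vartheta(\varphi_{k+1}/2)\big).$$

As in [1,2], these bounds telescope, and (8) gives $\sum\Delta_k<\infty$. The limit is stationary because $\liminf_k\|P_\Omega(x^k-\nabla f(x^k))-x^k\|=0$ by [9, Theorem 3.5]. □

## 4. Lower bounds

In the next two theorems, $W(\infty)=\infty$ and the parameters $\alpha,\Delta_0,\tau_1,\tau_2,\eta,\eta_1,\eta_2$ are arbitrary. The models are $g^k=\nabla f(x^k)$ and $G_k=0$, so H3 and H4 hold. Every trial step will satisfy $\gamma_k\ge\eta_1$ and $\|d^k\|<\Delta_k$. Thus all trial steps are accepted, and the radius changes only in Step 1.

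Both constructions trade a small height $h$ above the boundary for a long sideways motion. Given $A>0$, put

$$\xi(h)=A\,h\,w(1/h)\qquad(0<h\le1).$$

Since $W(\infty)=\infty$ forces $w(t)/t\to0$, we have $\xi(h)\to0$ as $h\to0$. If $h'=h-\xi(h)\Delta\ge h/2$, then

$$W(1/h')-W(1/h)\le\frac{\log(h/h')}{w(1/h)}\le2A\Delta. \tag{18}$$

**Theorem 4.1.** *Suppose that $W(\infty)=\infty$ and $c_1>0$. Let $\Omega$ be a closed convex set of dimension at least two that is not affine.*

(i) *There are an affine function $f$ attaining its minimum on $\Omega$ and a bounded run with exact models such that $\sum_{j<k}\|x^{j+1}-x^j\|\ge cW(k)$ for all large $k$.*

(ii) *If the relative boundary of $\Omega$ contains a nondegenerate segment, they can be chosen so that the run also accumulates at every point of a nondegenerate segment.*

**Proof.** Choose $x^*$ in the relative boundary. In case (ii), take the midpoint of the given segment. There is a unit vector $e\in V$ such that $f(x)=e^T(x-x^*)$ is nonnegative on $\Omega$. In case (ii), $f$ vanishes on the segment.

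Take $z$ in the relative interior of $\Omega$ and put $v=(z-x^*)/f(z)$, so that $e^Tv=1$. Let $u\in V$ be a unit vector orthogonal to $e$, parallel to the segment in case (ii). For small $r,\bar h\in(0,1]$, the set $\Omega$ contains the region

$$x=x^*+tu+hv,\qquad0<h\le\bar h,\qquad|t|\le\begin{cases}rh&\text{in case (i)},\\ r&\text{in case (ii)}.\end{cases}$$

In this region $f(x)=h$ and $\operatorname{dist}(x,X^*)\le(1+\|v\|)h$.

Put $B=2(1+\|v\|)$, and suppose that $x^k$ lies in the region, with coordinates $(t_k,h_k)$. The function $\|P_\Omega(x-e)-x\|$ is $2$-Lipschitz and vanishes on $X^*$, so $\pi_k\le Bh_k$. Since $\psi_k\le\pi_k$, inequality (2) at the nearest solution gives $h_k\le B\pi_k$. Therefore $\psi_k/\pi_k^2\le B/h_k$. With $A=c_1B^2$, the right-hand side of (4) is thus at most $\xi(h_k)\Delta_k$.

Let $\sigma=\min\{1/2,r/(2\alpha B)\}$. Start at $x^0=x^*+h_0v$, where $h_0\le\bar h$ is so small that

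$$\xi(h)\|v\|\le\sigma/2\quad\text{and}\quad\alpha B\xi(h)\le1/2\qquad(0<h\le h_0).$$

Whenever Step 2 is reached, take

$$d^k=\pm\sigma\Delta_ku-\xi(h_k)\Delta_kv.$$

This step satisfies (4), has $\gamma_k=1$, and has length between $\sigma\Delta_k/2$ and $3\Delta_k/4$. Since $\Delta_k\le\alpha Bh_k$, we also have $h_{k+1}\ge h_k/2$ and $\sigma\Delta_k\le rh_k/2$.

In case (i), choose the sign opposite to that of $t_k$, and either sign if $t_k=0$. As $\sigma\ge\xi(h_k)$,

$$|t_{k+1}|\le\max\{|t_k|-\sigma\Delta_k,\ \sigma\Delta_k\}\le rh_{k+1}.$$

In case (ii), use the positive sign until $t_k\ge r/2$, then the negative sign until $t_k\le-r/2$, and so on. In both cases the iterates remain in the region, so we have defined a bounded run.

By (11), $h_k\le C/k$. Summing (18) gives

$$2A\sum_{j\in\overline{\mathcal S},\,j<k}\Delta_j\ge W(1/h_k)-W(1/h_0)\ge W(k)-C,$$

which proves the bound on the length. In case (ii) it also shows that every sweep is completed. As $\Delta_k\to0$ and $h_k\to0$, each point $x^*+tu$ with $|t|\le r/2$ is an accumulation point. □

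In particular, the iterates can fail to converge for a linear program on a square. This problem is semialgebraic, so the assumption $W(\infty)<\infty$ in Theorem 3.6 cannot be relaxed.

The sideways motion can also slow down the function values. It can carry the iterates far from the solution set, to a region from which they return along a very gentle slope.

**Theorem 4.2.** *Suppose that $W(\infty)=\infty$ and $0<c_1\le1/2$, and let $\Omega=\mathbb R^2\times[0,\infty)$. For every positive sequence $\varepsilon_k\to0$, there are a function $f$ satisfying H5 and a run with $g^k=\nabla f(x^k)$ and $G_k=0$ such that*

$$f(x^k)-f^*\ge\varepsilon_k\frac{W(k)^2}{k}\qquad\text{for infinitely many }k.$$

**Proof.** Put $A=2/(1-\eta_1)$ and $\rho=(1-\eta_1)\tau_1\alpha/2$. For $\lambda>0$, define

$$H_\lambda(t)=\begin{cases}0,&t\le0,\\ t^2/(2\rho),&0\le t\le\rho\lambda,\\ \lambda t-\rho\lambda^2/2,&t\ge\rho\lambda.\end{cases}$$

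Let $\theta_j=2^{-j}$ and, for $j\ge1$,

$$a_j=(-\sin\theta_j,\cos\theta_j),\qquad u_j=(\cos\theta_{j-1},\sin\theta_{j-1}).$$

These unit vectors satisfy

$$a_j^Tu_j=\sin\theta_j,\qquad a_i^Tu_j\le0\quad\text{and}\quad a_i^Ta_j>0\qquad(i<j). \tag{19}$$

Writing $x=(y,h)$ with $y\in\mathbb R^2$, we take

$$f(y,h)=h+T(y),\qquad T(y)=\sum_{j\ge1}H_{\lambda_j}(a_j^Ty-b_j),$$

where $b_j\ge j$ and $\lambda_j>0$ are chosen below. The sum is locally finite, $f$ is convex, and $f^*=0$ is attained at the origin. We will ensure that no point lies in three of the strips $\{0\le a_j^Ty-b_j\le\rho\lambda_j\}$. Then $\nabla f$ is $2/\rho$-Lipschitz, and H5 holds.

At an iterate with $0<h_k\le1$,

$$s^k=-(\nabla T(y^k),h_k),\qquad\pi_k^2=\|\nabla T(y^k)\|^2+h_k^2,\qquad\psi_k=\|\nabla T(y^k)\|^2+h_k. \tag{20}$$

Start at $(0,h_0)$, where $h_0\le1$ is so small that $\xi(h)\le\min\{1/2,1/(4\alpha)\}$ for $h\le h_0$.

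We construct the run in finite stages. Stage $j$ begins with a radius $\bar\Delta$ at a point $(\bar y,\bar h)$ such that $0<\bar h\le h_0$ and $a_i^T\bar y\le b_i$ for all $i<j$.

Choose $b_j\ge j$ so large that the half-plane $\{a_j^Ty\ge b_j\}$ contains no $y^k$ constructed so far and no point common to two earlier strips. This is possible because two nonparallel strips have bounded intersection. The $j$th term of $T$ then has no effect on earlier stages. During stage $j$, the variable $y$ moves only in the directions $u_j$ and $-a_j$. By (19), the earlier terms of $T$ and their gradients remain zero.

Let $\lambda=\lambda_j$ be small, in a sense that depends only on the data fixed so far, and put

$$R=\frac{W(1/\lambda)}{8A},\qquad R'=a_j^T(\bar y+Ru_j)-b_j.$$

Since $R\to\infty$ as $\lambda\to0$, we may assume that

$$\max\{8,\theta_jR/2\}\le R'\le R,\qquad\lambda<\bar h,\qquad\tau_1\alpha\lambda\le\bar\Delta,\qquad\alpha\lambda\le1.$$

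Every iteration of the stage will have $\pi_k\ge\lambda$. As only Step 1 changes the radius, this gives

$$\tau_1\alpha\lambda\le\Delta_k\le\bar\Delta. \tag{21}$$

The stage has three phases.

*Phase 1: moving away.* Until $y^k=\bar y+Ru_j$, use the steps

$$d^k=(\sigma_ku_j,\,-\xi(h_k)\Delta_k),$$

where $\sigma_k$ is the smaller of $\Delta_k/2$ and the remaining distance.

Suppose inductively that $h_k>\lambda$. By (20), $h_k\le\pi_k\le2h_k$ and $\psi_k/\pi_k^2\le1/h_k$. When Step 2 is reached, $\Delta_k\le2\alpha h_k$, so $h_{k+1}\ge h_k/2$. Also $\|d^k\|<\Delta_k$. Both the actual and the predicted decrease lie in the interval

$$[\,\xi(h_k)\Delta_k-h_k\Delta_k/2,\ \ \xi(h_k)\Delta_k\,].$$

Since $\xi(h_k)\ge Ah_k$, we get $\gamma_k\ge\eta_1$. The predicted decrease is at least $h_kw(1/h_k)\Delta_k$, which implies (4).

The radii of the steps taken so far in this phase add up to at most $2R+\bar\Delta$. By (18),

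$$W(1/h_{k+1})\le W(1/\bar h)+2A\bar\Delta+\tfrac12W(1/\lambda)<W(1/\lambda)$$

if $\lambda$ is small. Thus $h_{k+1}>\lambda$, which completes the induction. The phase is finite by (21), and it ends with $a_j^Ty-b_j=R'$.

*Phase 2: approaching the boundary.* Until $h_k\le\lambda^2/2$, use

$$d^k=t_ks^k,\qquad t_k=\tfrac12\min\{1,\Delta_k/\pi_k\}.$$

The predicted decrease is $t_k\psi_k$, so (4) holds. We have $h_{k+1}=(1-t_k)h_k>\lambda^2/4$, and hence the sum of the $t_k$ is at most $\log(4/\lambda^2)$. So $y$ moves in the direction $-a_j$ by at most $\lambda\log(4/\lambda^2)$, which is at most $1$ for small $\lambda$.

Throughout this motion $f$ is affine and $\nabla T=\lambda a_j$. Thus $\gamma_k=1$ and $\pi_k\ge\lambda$. By (21), the $t_k$ are bounded away from zero, so the phase is finite.

*Phase 3: returning.* Keep $h$ fixed. As long as $a_j^Ty-b_j\ge\rho\lambda$, the quantity $\pi_k\in[\lambda,2\lambda]$ is constant and $\psi_k/\pi_k\le3\lambda/2$. After any reductions in Step 1, the radius has a value $\Delta\in[\tau_1\alpha\lambda,2\alpha\lambda]$.

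At the start of the phase, $a_j^Ty-b_j\ge R'-1\ge3\Delta$. This number is therefore an integer multiple of some $\delta\in[3\Delta/4,\Delta)$. Take the steps $d^k=(-\delta a_j,0)$ until $a_j^Ty=b_j$.

Since $\rho\lambda\le(1-\eta_1)\delta$, each of these steps starts where $\nabla T=\lambda a_j$. Its predicted decrease is

$$\lambda\delta\ge\tfrac34\lambda\Delta\ge\tfrac12(\psi_k/\pi_k)\Delta,$$

so (4) holds. The ratio $\gamma_k$ equals $1$, except at the last step, where it equals $1-\rho\lambda/(2\delta)\ge\eta_1$. The final point satisfies the requirements for stage $j+1$.

It remains to estimate the gap. Put $k_j=\lfloor R'/(8\alpha\lambda)\rfloor\ge1$. The first $k_j$ steps of Phase 3 cover a distance of at most $R'/4$. After them, $a_j^Ty-b_j\ge R'/2+1$, and so $f\ge\lambda R'/2$. The index of that iterate is at least $k_j$. By monotonicity of the values,

$$k_jf(x^{k_j})\ge\frac{R'}{16\alpha\lambda}\cdot\frac{\lambda R'}2\ge\frac{\theta_j^2R^2}{128\alpha}.$$

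Since $R'\le R\le\log(1/\lambda)$, we have $k_j\le\lambda^{-2}$ for small $\lambda$. Monotonicity of $w$ gives $W(t^2)\le2W(t)$, whence $W(k_j)\le16AR$. Therefore

$$f(x^{k_j})-f^*\ge\frac{\theta_j^2}{2^{15}\alpha A^2}\,\frac{W(k_j)^2}{k_j}.$$

The first factor does not depend on $\lambda$, and $k_j\to\infty$ as $\lambda\to0$. We finally choose $\lambda$ so small that $k_j\ge j$ and $\varepsilon_{k_j}$ is below this factor. □

Combining the upper and lower bounds gives the characterization announced in the introduction.

**Theorem 4.3.** *Fix a weight $w$, a constant $c_1\in(0,1/2]$ and the scalar parameters of Algorithm 1. Consider all runs satisfying H3–H5, from arbitrary starting points. In (i) and (ii), let $\Omega$ be a given closed convex set of dimension at least two.*

(i) *All such runs on $\Omega$ converge if and only if $W(\infty)<\infty$ or the relative boundary of $\Omega$ contains no nondegenerate segment.*

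(ii) *All such runs on $\Omega$ have finite length if and only if $W(\infty)<\infty$ or $\Omega$ is affine.*

(iii) *All such runs on all closed convex sets satisfy $f(x^k)-f^*=O(1/k)$ if and only if $W(\infty)<\infty$.*

**Proof.** Sufficiency follows from Theorem 3.5, since $\mu^*=0$ when $\Omega$ is affine. Necessity in (i) and (ii) follows from Theorem 4.1. For (iii), apply Theorem 4.2 with $\varepsilon_k=1/W(k)$ for $k\ge2$. □

For example, the weight $w(t)=\min\{t,(1+\log t)^p\}$, with $p\ge0$, has $W(\infty)<\infty$ exactly when $p>1$.

The decrease condition in [16] has the form (3), with $\pi_k$ replaced by

$$\chi_k=\max\{-(g^k)^Td\mid x^k+d\in\Omega,\ \|d\|\le1\}.$$

By (2), $\chi_k\le(1+\|g^k\|)\pi_k$, and the vectors $g^k$ are bounded in all our examples. Their steps therefore satisfy that condition too, with a smaller constant.

## 5. Conclusions

On solvable convex problems with globally Lipschitz gradient, and with the model hypotheses of [9], the efficiency condition (3) guarantees a path length $O(\log k)$ and an optimality gap $o(\log^2k/k)$. Neither bound can be improved, and the iterates need not converge. Within the family (4), convergence, finite length and the rate $O(1/k)$ are guaranteed on all feasible sets exactly when $\int_1^\infty dt/(t\,w(t))$ is finite. Meeting this requirement costs no additional projection: it is enough that the step decrease the model as much as a suitable multiple of $s^k$, which the algorithm already computes.

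The constants in our upper bounds depend on the run. Explicit estimates in terms of the problem data remain to be found.
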